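# Parallel Replay of Stochastic Gradient Descent on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel versions of stochastic gradient descent (SGD) usually gain speed by computing something other than SGD. We show that for smooth convex losses this is unnecessary. Take any sequence of $T$ convex losses with $H$-Lipschitz gradients and a learning rate $\eta\le 1/H$. We compute all iterates of sequential SGD, to inverse polynomial relative accuracy, in $O(\log T)$ MapReduce passes. The speedup is linear, up to a logarithm, on as many as $\min\{T,1/(\eta H)\}$ machines.

More generally, let $k\le T$ machines query gradients of any examples and communicate in $R\ge C\log T$ rounds. We prove that the optimal wall clock time, in the worst case over losses and dimensions, is

$$\frac Tk+\frac{\tau}{R}+\sqrt\tau,\qquad \tau=\eta HT,$$

up to a factor $T^{o(1)}$. The factor is polylogarithmic if $\eta H\le T^{-\Omega(1)}$. The proof rests on a self-reduction: a long run of SGD is the fixed point of a contraction on trajectories, and one step of this contraction consists of a parallel gradient pass and much shorter, independent runs of SGD.

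## 1 Introduction

Each step of stochastic gradient descent,

$$w_{t+1}=w_t-\eta\nabla c^t(w_t),\qquad t=0,\dots,T-1,\tag{1}$$

needs the result of the step before it. A pass over $10^{10}$ examples therefore appears to take $10^{10}$ consecutive gradient evaluations, however large the cluster. One can switch to a different optimizer, but then everything known about (1) has to be established again, including its regret on adversarial sequences, its stability and its limiting distribution. We ask instead how quickly a cluster can *replay* SGD, that is, compute the vectors in (1) for a given order of the data. The answer depends on the quantity $\tau=\eta HT$, where $H$ is the Lipschitz constant of the gradients.

Three lines of work bear on this question. The first changes the algorithm. Zinkevich, Weimer, Smola and Li [20] average independent runs, and analyze the result by showing that each step is a contraction. One round of communication suffices, but their error bound contains a term of order $\eta$ that more machines do not reduce. Averaging local solutions can in fact be no better than using one machine [16]. Minibatching [4] and distributed variance reduction [10, 18] obtain better guarantees from more rounds, and the optimal rate for general stochastic gradient oracles is known [19]. None of these methods returns the iterates (1).

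The second line keeps the iterates but needs special structure. Cyclades [15] exploits sparse updates that rarely conflict. Updates that are affine in $w$ can be composed in parallel as matrices [5, 12].

The third line treats (1) as a system of equations for the whole trajectory. Picard iteration, as used for parallel sampling [1, 17], converges on windows of about $1/(\eta H)$ steps. It applies to all smooth losses, but visits the windows one after another and so takes about $\tau$ rounds. The parareal method [11] alternates an accurate parallel solver with a cheap sequential one, and needs a cheap solver that tracks the true dynamics.

We use a random subsequence of the run itself as the cheap solver. Write $f_t=\eta c^t$. For every step we store an *anchor* $y_t$, which is a guess for $w_t$. All gradients at the anchors can be computed at once. A sweep adds them up and corrects them at a few sampled steps.

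> **Algorithm 1** Sweep(block $[a,b)$, start $u$, anchors $y$, $\alpha$, $p$)
>
> 1. **For all** $t\in[a,b)$ **in parallel**, set $g_t\leftarrow\nabla f_t(y_t)$ and draw a fresh $\xi_t\sim\mathrm{Bernoulli}(p_t)$.
> 2. Set $z_a\leftarrow u$. **For** $t=a,\dots,b-1$, set
> $$z_{t+1}\leftarrow z_t-g_t-\frac{\xi_t}{p_t}\Big[\nabla f_t\big((1-\alpha)y_t+\alpha z_t\big)-g_t\Big].$$
> 3. **Return** $z_a,\dots,z_{b-1}$ and the end point $v=z_b$.

Only the sampled steps are sequential, since the others are prefix sums. The outer routine sweeps several blocks at the same time. Each block starts where its predecessor ended in the previous iteration.

> **Algorithm 2** Relay($w_0;f_0,\dots,f_{n-1}$, $r$, $\alpha$, $p$, $s$)
>
> 1. Cut the steps into blocks $I_j=[t_j,t_{j+1})$, $0\le j<r$, of at most $\lceil n/r\rceil$ steps. Set every $y_t$ and every $u_j$ to $w_0$.
> 2. **Repeat** $s$ times:
>    - **For all** $j$ **in parallel**, sweep $I_j$ from $u_j$, and call the end point $v_j$.
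>    - Set $y_t\leftarrow(1-\alpha)y_t+\alpha z_t$ for all $t$, and $u_{j+1}\leftarrow v_j$ for $j<r-1$.
> 3. **Return** $z_0,\dots,z_{n-1},v_{r-1}$ from the last iteration.

With one block, each iteration is one MapReduce pass. For example, let $T=10^{10}$, $\eta H=10^{-5}$ and $k=1000$. By Theorem 5, nine passes of about $2\cdot10^7$ consecutive gradient evaluations each recover every iterate with relative root mean square error below $10^{-6}$.

With $r$ blocks, about $r$ iterations are needed, but each sweep samples only about $\tau/r^2$ steps. A sweep is again a run of SGD on smooth convex losses, so the construction can be applied to it in turn.

> **Algorithm 3** Replay(run, level $i$), with global parameters $q,r,\Lambda$
>
> 1. **If** $i=q+1$, execute the run sequentially and **return** its iterates.
> 2. Let $r_i=1$ if $i=0$ and $r_i=r$ otherwise. Let $\beta_t$ be the Lipschitz bound for $\nabla f_t$.
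> 3. **Return** Relay with $r_i$ blocks, $\alpha=1/(2r_i)$, $p_t=\beta_t/r_i$ and $s=r_i\Lambda$. Compute the sampled steps of every sweep by Replay at level $i+1$.

The table omits logarithmic factors in the third row and in the last column, and factors $T^{o(1)}$ in the last row.

| Method | Returns the SGD iterates | Rounds | Time |
|---|---|---|---|
| Sequential SGD | yes | 1 | $T$ |
| Averaging at the end [20] | no | 1 | $T/k$ |
| Picard iteration [1, 17] | yes | $1+\tau$ | $T/k+\tau$ |
| Theorem 5 | yes | $\log T$ | $T/k+\tau$ |
| Theorem 9, with matching lower bound | yes | $R\ge C\log T$ | $T/k+\tau/R+\sqrt\tau$ |

Several ingredients are borrowed. The correction in Algorithm 1 is the control variate of SVRG [6]. Random thinning of small steps appears in the Poisson midpoint method [7]. Taking gradients at a running average, and the Bregman identity that goes with it, come from accelerated methods [3, 9, 13]. Our lower bound uses a chain with randomly available links, as in [2, 19]. A bound of the same shape for optimization with fresh samples is proved in [14]. The contributions here are the contraction on trajectories, the self-reduction it gives, and the resulting characterization of the cost of replay.

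## 2 Formalism

This section states the results, and the appendix contains the proofs. The argument has four parts.

- One step of a sweep satisfies an energy inequality in which convexity pays for the sampling noise.
- Summing this inequality with decreasing weights shows that Relay contracts towards the true trajectory.
- The contraction tolerates inexact sweeps, so it can be used recursively.
- A chain with rare links shows that the resulting exchange of rounds for time is nearly optimal.

### 2.1 Runs and Their Cost

**Run:** A run of length $n$ consists of $w_0\in\mathbf R^d$ and convex functions $f_0,\dots,f_{n-1}$, where $\nabla f_t$ is $\beta_t$-Lipschitz for a known $\beta_t\in(0,1]$. Its iterates are $w_{t+1}=w_t-\nabla f_t(w_t)$. SGD with learning rates $\eta_t\le1/H$ is the run with $f_t=\eta_tc^t$ and $\beta_t=\eta_tH$. The order of the examples is arbitrary but known in advance.

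**Stiffness and radius:** These are $\tau=\sum_t\beta_t$ and $\Delta=\max_t\|w_t-w_0\|$. Our algorithms do not need to know $\Delta$.

**Replay:** An $\epsilon$-replay is a random sequence $\hat w_0,\dots,\hat w_n$ with $\mathbf E\max_t\|\hat w_t-w_t\|^2\le\epsilon^2\Delta^2$.

**Rounds and time:** There are $k$ machines. A query $(t,w)$ returns $\nabla f_t(w)$, and any machine may query any example repeatedly. A query may depend on shared randomness, on all answers from earlier rounds, and on the same machine's answers in the current round. The length of a round is the largest number of queries made in it by one machine. *Time* is the sum of these lengths, and *work* is the total number of queries. A *schedule* fixes the lengths in advance, independently of the losses and the dimension.

For a convex differentiable $f$, let $B_f(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle$. We use one standard fact.

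**Lemma 1** ([13, Theorem 2.1.5]) *If $f$ is convex and $\nabla f$ is $\beta$-Lipschitz, then*

$$\frac1{2\beta}\|\nabla f(a)-\nabla f(b)\|^2\le B_f(a,b)\le\frac\beta2\|a-b\|^2.\tag{2}$$

### 2.2 Contraction for Trajectories

We measure the error of an anchor by $D_t(y)=B_{f_t}(y,w_t)$. Throughout this subsection,

$$0<\alpha<1,\qquad \min\Big\{1,\frac{\alpha\beta_t}{1-\alpha}\Big\}\le p_t\le1.\tag{3}$$

**Lemma 2** *Fix $y_t$ and $z_t$, and let $x_t=(1-\alpha)y_t+\alpha z_t$ be the new anchor. In expectation over $\xi_t$,*

$$\mathbf E\|z_{t+1}-w_{t+1}\|^2+\frac2\alpha D_t(x_t)\le\|z_t-w_t\|^2+(1-\alpha)\frac2\alpha D_t(y_t).\tag{4}$$

The distances in (4) telescope along a block, while the anchor errors shrink. To combine the blocks, put

$$A_j=\|u_j-w_{t_j}\|^2,\qquad E_j=\frac2\alpha\sum_{t\in I_j}D_t(y_t),\qquad \Phi=\sum_{j=0}^{r-1}(1-\alpha)^{j-1}\big[A_j+(1-\alpha)E_j\big].$$

Note that $A_0=0$ at all times.

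**Theorem 3** *Initially $\Phi\le(r-1+\tau/\alpha)\Delta^2$. Given the state before an iteration of Relay, the potential $\Phi'$ after it satisfies*

$$\mathbf E\,\Phi'\le(1-\alpha)\Phi.$$

*Every point of the sweep of block $j$, including its end point, has mean squared distance at most $(1-\alpha)^{1-j}\Phi$ from the corresponding true iterate.*

Both statements are proved in Appendix A. Neither uses strong convexity or any similarity between the losses. Next we isolate the sequential part of a sweep.

**Lemma 4** *Suppose that a sweep samples $m$ steps. Given the $g_t$ and $\xi_t$, there is a run of length $m$, called the short run, such that every point of the sweep is an iterate of the short run plus a known partial sum of the $g_t$. The loss that comes from step $t$ has Lipschitz bound $\alpha\beta_t/p_t$, and its gradient costs one query to $\nabla f_t$.*

Taking a single block gives the MapReduce algorithm.

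**Theorem 5** *Consider a run of length $T$, and let $0<\rho\le1/2$. Apply Relay with $r=1$, $\alpha=1-\rho$ and $p_t=\min\{1,\beta_t/\rho\}$. After $s\ge1$ iterations, for every $t$,*

$$\mathbf E\|\hat w_t-w_t\|^2\le2\tau\rho^s\Delta^2.\tag{5}$$

*Each iteration is one MapReduce pass. In it, each of $k$ mappers evaluates at most $\lceil T/k\rceil$ gradients. In expectation, one reducer evaluates at most $\tau/\rho$ gradients, and $O(k+\tau/\rho)$ vectors and examples cross the network.*

Lemma 4 and Theorem 5 are proved in Appendix B. For constant $\eta$ and $k\eta H\le1/2$, the choice $\rho=k\eta H$ balances the mappers and the reducer. Each pass then multiplies the error bound by $k\eta H$.

### 2.3 Guarantees for More Rounds

With one block the reducer needs time about $\tau$. More blocks shorten this time, but they multiply the number of gradient passes. Algorithm 3 limits that cost by taking several small steps of the reduction, most of them on runs that have already been thinned.

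**Lemma 6** *Let $T\ge2$, $n\le T$, $r\le T$ and $0<\epsilon\le1$. Put $\epsilon'=\epsilon/(10T)^3$, and let $\Lambda\ge8\ln(1/\epsilon')$ be an integer. Apply Relay to a run of length $n$ with $\alpha=1/(2r)$, $p_t=\beta_t/r$ and $s=r\Lambda$. If every short run is replaced by an $\epsilon'$-replay computed with fresh randomness, the output is an $\epsilon$-replay.*

**Theorem 7** *Let $q\ge0$ and $2\le r\le T$ be integers with $P:=r^q\le k\le T$. Let $0<\epsilon\le1$ and*

$$\Lambda=\big\lceil8\ln\big((10T)^{3q+3}/\epsilon\big)\big\rceil.$$

*Started at level $0$ on a run of length $T$, Algorithm 3 returns an $\epsilon$-replay in at most $3\Lambda^{q+1}P$ rounds. With probability at least $1-\epsilon$ it keeps to a schedule with*

$$\text{time}\le\Lambda\frac Tk+9\Lambda^{q+3}\Big(\frac{r\tau}k+\frac\tau P+P\Big),\qquad \text{work}\le\Lambda T+6\Lambda^{q+3}(r\tau+P^2).\tag{6}$$

Both are proved in Appendix C. The converse applies even to a rough approximation of the last iterate.

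**Theorem 8** *Let $\eta\le1/H$ and $\tau=\eta HT$. Suppose that a randomized algorithm on $k$ machines follows a schedule with $R$ rounds and time $S$. Suppose that, in every dimension and for all convex losses with $H$-Lipschitz gradients, it returns a vector within $\Delta/3$ of $w_T$ with probability at least $3/4$. Then, for an absolute constant $c>0$,*

$$S\ge c\Big(\frac Tk+\frac{\tau}{R\log(2k)}+\sqrt\tau\Big).\tag{7}$$

*If $\tau\ge1024$, the last two terms are already forced by losses drawn independently from a fixed distribution.*

This is proved in Appendix D. Choosing the parameters in Theorem 7 now gives the *main theorem*.

**Theorem 9** *Fix $a>0$. There is a constant $C$ such that the following holds for all large $T$, all $k\le T$, all $R\ge C\log T$ and all $\eta\le1/H$. Let $S^*$ be the least time of a schedule with $k$ machines and at most $R$ rounds that can return every iterate of (1) to within $T^{-a}\Delta$, with probability at least $3/4$, for all convex losses with $H$-Lipschitz gradients in every dimension. Then, with $\tau=\eta HT$,*

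$$\frac{1}{C\log T}\Big(\frac Tk+\frac\tau R+\sqrt\tau\Big)\le S^*\le\Gamma\Big(\frac Tk+\frac\tau R+\sqrt\tau\Big),\tag{8}$$

*where $\Gamma=\exp O(\sqrt{\log T}\log\log T)$. If $\tau\le T^{1-\delta}$ for a fixed $\delta\in(0,1)$, one can take $\Gamma=(\log T)^{O(1/\delta)}$. The upper bound holds for every run of length $T$ and stiffness $\tau$, and uses work at most $\Gamma T$.*

This is proved in Appendix F.

### 2.4 Discussion of the Bound

Up to the factors in (8), linear speedup is possible exactly when

$$k\le T/\sqrt\tau\qquad\text{and}\qquad R\ge k\eta H.$$

The communication needed is thus set by the number of machines and the learning rate. For the common choice $\eta H=T^{-1/2}$, logarithmically many passes give time $\tilde O(\sqrt T)$ on $\sqrt T$ machines. With $T^{1/4}$ rounds, the time falls to $\tilde O(T^{1/4})$ on $T^{3/4}$ machines, and further machines or rounds gain at most polylogarithmic factors.

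Counting gradients hides little other computation. Algorithm 3 uses a constant number of vector operations per gradient and per sweep. They are pointwise operations and prefix sums, which have linear work and logarithmic depth [8]. The algorithm does store an anchor and a gradient for every step. The lower bound concerns gradient queries only, so algorithms that inspect the losses can do better in special cases such as least squares.

## 3 Applications

We report no experiments. This section describes what the theorems give in several standard settings.

**Regularized risk:** Suppose that each $c^t$ is also $\lambda$-strongly convex, and put $\kappa=H/\lambda$. Each step of (1) then contracts distances by $1-\eta\lambda$ [20, Theorem 17]. The guarantee of [20] takes time of order $1/(\eta\lambda)$ for any number of machines. Replay removes the learning rate from the running time.

**Corollary 10** *Let $\eta\le1/H$ and $0<\epsilon\le1/2$. On $\lceil1/(\eta H)\rceil$ machines, $O(\log(\kappa/\epsilon))$ MapReduce passes with total expected time $O(\kappa\log^2(\kappa/\epsilon))$ produce $\hat w$ with $\mathbf E\|\hat w-w_T\|^2\le(3\epsilon\Delta)^2$.*

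**Proof** Keep only the last $\lceil\ln(1/\epsilon)/(\eta\lambda)\rceil$ steps, or all steps if there are fewer, and start them from $w_0$. The new run starts within $\Delta$ of the old one. By contraction it has radius at most $2\Delta$ and ends within $\epsilon\Delta$ of $w_T$. Its stiffness, and its length divided by the number of machines, are at most $\kappa\ln(1/\epsilon)+1$. Apply Theorem 5 with $\rho=1/2$. ■

In the setting of [20], the unregularized gradients are bounded by $G$ and $\Delta\le G/\lambda$. The law of $\hat w$ is then within $3\epsilon G/\lambda$ of the law of sequential SGD in the Wasserstein distance $W_2$.

**Decreasing learning rates:** For $\eta_t=1/(H+\lambda t)$ we have $\tau\le1+\kappa\ln(1+T/\kappa)$. Theorem 5 recovers the whole trajectory, and hence any average of the iterates, with a sequential part that is linear in $\kappa$ up to logarithms.

**Injected noise:** Adding a noise vector drawn in advance amounts to adding a linear term to $f_t$. The upper bounds therefore cover Langevin dynamics and noisy SGD on smooth convex losses, path by path.

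**Proximal steps:** The proximal map of a closed proper convex function is a gradient step on its Moreau envelope, with $\beta_t=1$. Any sequence of $T$ proximal maps or convex projections can thus be replayed to inverse polynomial relative accuracy with work $T^{1+o(1)}$, in time $T^{1/2+o(1)}$ on $\sqrt T$ machines. Here a query evaluates one such map. Examples are projected SGD on smooth losses and implicit SGD on the hinge loss.

**Other contractive recursions:** For independent steps, the MapReduce result needs neither convex losses nor gradient updates.

**Theorem 11** *Let $F_0,\dots,F_{T-1}$ be independent, square-integrable random maps, and let $w_{t+1}=w_t-F_t(w_t)$. Suppose that for some $0<\beta\le1/6$ and all $a,b,t$,*

$$\mathbf E\|F_t(a)-F_t(b)\|^2\le\beta\,\mathbf E\langle F_t(a)-F_t(b),a-b\rangle.\tag{9}$$

*Apply Relay with $F_t$ in place of $\nabla f_t$, and with $r=1$, $\alpha=1$ and $p_t=6\beta$. After $s\ge1$ passes, $\mathbf E\|\hat w_t-w_t\|^2\le2^{-s}\beta T\,\mathbf E\Delta^2$ for every $t$.*

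This is proved in Appendix E. For example, independent nonconvex losses with $H$-Lipschitz gradients and a $\lambda$-strongly convex mean satisfy (9) with $\beta=\eta H^2/\lambda$.

## 4 Conclusion

On smooth convex losses, a cluster can compute the iterates of sequential SGD to inverse polynomial accuracy with almost the same total work. Logarithmically many MapReduce passes give nearly linear speedup on up to $1/(\eta H)$ machines. Each further factor of speedup costs about the same factor in rounds, until the time reaches $\sqrt{\eta HT}$. For gradient queries this exchange is optimal up to $T^{o(1)}$.

Two questions remain. We do not know whether our overhead can be made polylogarithmic for all $k$ and $R$ when $\eta H$ is constant. We also have not determined the optimal time for fewer than logarithmically many rounds.

## A Contraction Proof for Trajectories

**Proof of Lemma 2** Drop the index $t$ and write $B=B_f$. Put

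$$\delta=\nabla f(x)-\nabla f(w),\qquad h=\nabla f(x)-\nabla f(y).$$

The update gives $z_{t+1}-w_{t+1}=(z-w)-\delta-(\xi/p-1)h$. Since $\xi/p-1$ has mean zero and variance $1/p-1$,

$$\mathbf E\|z_{t+1}-w_{t+1}\|^2=\|z-w\|^2-2\langle\delta,z-w\rangle+\|\delta\|^2+\Big(\frac1p-1\Big)\|h\|^2.\tag{10}$$

The definition of $x$ gives $z-w=(x-w)+\frac{1-\alpha}{\alpha}(x-y)$. Expanding the definition of $B$ gives

$$\langle\delta,x-w\rangle=D(x)+B(w,x),\qquad \langle\delta,x-y\rangle=D(x)-D(y)+B(y,x).$$

Combining these identities with the lower bound in (2),

$$2\langle\delta,z-w\rangle\ge\frac2\alpha\big[D(x)-(1-\alpha)D(y)\big]+\frac1\beta\|\delta\|^2+\frac{1-\alpha}{\alpha\beta}\|h\|^2.$$

We have $1/\beta\ge1$, and (3) implies $(1-\alpha)/(\alpha\beta)\ge1/p-1$. Substitution into (10) proves (4). ■

**Proof of Theorem 3** Initially $A_j\le\Delta^2$, and $D_t(w_0)\le\beta_t\Delta^2/2$ by (2). Together with $A_0=0$, this bounds the initial potential.

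Fix the state before an iteration. The coin $\xi_t$ is independent of $z_t$, so we may take expectations in (4) and sum over $t\in I_j$. Writing $E_j'$ for the new value of $E_j$, we get

$$\mathbf E\big[\|v_j-w_{t_{j+1}}\|^2+E_j'\big]\le A_j+(1-\alpha)E_j.\tag{11}$$

This also holds for an empty block. Multiply (11) by $(1-\alpha)^j$ and sum over $j$. The right side becomes $(1-\alpha)\Phi$. Since $A'_{j+1}=\|v_j-w_{t_{j+1}}\|^2$ for $j<r-1$, the left side is at least $\mathbf E\Phi'$.

Finally, sum (4) over an initial part of $I_j$ and use $D_t\ge0$. This bounds the mean squared error of any point of the sweep by $A_j+(1-\alpha)E_j\le(1-\alpha)^{1-j}\Phi$. ■

## B Proof of Theorem 5: Replay in MapReduce

**Proof of Lemma 4** Let $s_1<\dots<s_m$ be the sampled steps in $[a,b)$, and put $s_{m+1}=b$. The short run starts at $z_{s_1}=u-\sum_{a\le t<s_1}g_t$. For $t=s_i$, define its $i$th loss by

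$$\tilde f_i(z)=\frac1{\alpha p_t}f_t\big((1-\alpha)y_t+\alpha z\big)+\Big\langle\sum_{s_i\le t'<s_{i+1}}g_{t'}-\frac{g_t}{p_t},\ z\Big\rangle.$$

This function is convex. Its gradient is Lipschitz with constant $\alpha\beta_t/p_t$, which is at most $1$ by (3). Algorithm 1 gives $z_{s_{i+1}}=z_{s_i}-\nabla\tilde f_i(z_{s_i})$, so the short run has iterates $z_{s_1},\dots,z_{s_{m+1}}$. For any $t\in[a,b]$, let $s_i$ be the first of these indices with $s_i\ge t$. Then $z_t=z_{s_i}+\sum_{t\le t'<s_i}g_{t'}$. ■

Gradients of the form $\mu\nabla c^t(\mu' z+y)+g$ keep this form under the construction. At any depth of the recursion, a loss is therefore described by one example, two scalars and two vectors.

**Proof of Theorem 5** The parameters satisfy (3). By Theorem 3, the expected potential before iteration $s$ is at most $\rho^{s-1}\tau\Delta^2/\alpha$. The last claim of that theorem, with $j=0$ and $\alpha\ge1/2$, gives (5).

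Give each mapper a contiguous share of the steps, together with their anchors. The mapper computes its $g_t$ and cuts its share into stretches after each sampled step. It sends the sum of the $g_t$ over each stretch. For each sampled step it also sends the example, $y_t$ and $g_t$. The reducer executes the short run and returns the value of $z$ at the start of each stretch. The mappers then recover all $z_t$ by prefix sums and update their anchors. The expected number of sampled steps is $\sum_tp_t\le\tau/\rho$, which gives the stated costs. ■

## C Proof of Theorem 7: The Recursion

**Proof of Lemma 6** First we show that $\sqrt{D_t}$ is Lipschitz. For any $x$ and $h$, (2) gives

$$D_t(x+h)=D_t(x)+\langle\nabla f_t(x)-\nabla f_t(w_t),h\rangle+B_{f_t}(x+h,x)\le\Big(\sqrt{D_t(x)}+\sqrt{\beta_t/2}\,\|h\|\Big)^2.\tag{12}$$

For a real random variable $X$, write $|X|_2=\sqrt{\mathbf EX^2}$. Let $\phi_i=\sqrt{\mathbf E\Phi}$ after $i$ iterations of the inexact algorithm. Theorem 3 gives $\phi_0\le2T\Delta$.

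Consider the next iteration. Let $M$ be the largest error among the points that *exact* sweeps would produce from the current state. There are at most $n+r\le2T$ such points. Since $(1-\alpha)^r\ge1/2$, Theorem 3 bounds the mean squared error of each by $2\Phi$. Hence

$$|M|_2\le2\sqrt T\,\phi_i.\tag{13}$$

Every short run has radius at most $2(\Delta+M)$. Let $X$ be the largest distance between a computed point and the corresponding point of the exact sweep. By Lemma 4, $X$ is at most the largest error in the $r$ replays. Therefore

$$|X|_2\le2\sqrt r\,\epsilon'\big(\Delta+|M|_2\big)\le4T\epsilon'(\Delta+\phi_i).\tag{14}$$

Compared with exact sweeps, each new $u_j$ moves by at most $X$, and each new anchor by at most $\alpha X$. The quantity $\sqrt\Phi$ is the Euclidean norm of at most $2T$ numbers. These are $\sqrt{A_j}$ for $j\ge1$ and $\sqrt{2D_t(y_t)/\alpha}$, each multiplied by a weight of at most one. By (12), each changes by at most $X$. Theorem 3 and the triangle inequality now give

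$$\phi_{i+1}\le\sqrt{1-\alpha}\;\phi_i+\sqrt{2T}\,|X|_2.$$

Put $\zeta=\epsilon/(20\sqrt T)$. Since $\alpha\ge1/(2T)$, we have $\sqrt{2T}\cdot4T\epsilon'\le\alpha\zeta/4$. By (14),

$$\phi_{i+1}\le\Big(1-\frac\alpha4\Big)\phi_i+\frac\alpha4\zeta\Delta,\qquad\text{so}\qquad\phi_i\le2T\Delta\,e^{-i/(8r)}+\zeta\Delta.$$

The last iteration starts at $i=r\Lambda-1\ge8r\ln(2T/\zeta)$, where $\phi_i\le2\zeta\Delta$. The output has maximum error at most $M+X$. By (13) and (14), $|M+X|_2\le\epsilon\Delta/5+8T\epsilon'\Delta\le\epsilon\Delta$. ■

**Proof of Theorem 7** *Accuracy.* Put $\epsilon_i=\epsilon(10T)^{-3i}$. No short run is longer than its parent, and level $q+1$ is exact. By Lemma 6 and downward induction, level $i$ returns an $\epsilon_i$-replay.

*Lengths.* A sum $Z$ of independent Bernoulli variables with mean $\mu$ satisfies

$$\Pr[Z\ge2\mu+\Lambda^2]\le e^{(e-1)\mu-2\mu-\Lambda^2}\le e^{-\Lambda^2}.$$

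Level $i\ge1$ is called $\Lambda(r^2\Lambda)^{i-1}$ times, so at most $2\Lambda^{q+1}P^2$ short runs are formed in all. The definition of $\Lambda$ gives $\ln(2P^2/\epsilon)\le\Lambda/8$ and $q+1\le\Lambda/24$. Hence $2\Lambda^{q+1}P^2e^{-\Lambda^2}\le\epsilon$. With probability at least $1-\epsilon$, every short run therefore has length at most twice its conditional mean plus $\Lambda^2$. Assume this event.

Runs at level $1$ have length at most $2\tau+\Lambda^2$. At levels $i\ge1$ all Lipschitz bounds equal $1/2$, so $p_t=1/(2r)$. A run of length $n$ then produces short runs of length at most $n/r^2+1+\Lambda^2$. By induction, the length at level $i\ge1$ is at most

$$n_i=2\tau/r^{2(i-1)}+2\Lambda^2.$$

*Schedule.* Execute concurrent calls in lock step, and spread independent queries evenly over the machines.

- Level $0$ uses $\Lambda$ rounds, each with $T$ independent queries.
- Level $i\in\{1,\dots,q\}$ uses $\Lambda(r\Lambda)^i$ rounds, each with at most $r^{i-1}n_i$ independent queries. Its work is at most $2\Lambda^{i+1}(r\tau+\Lambda^2P^2)$.
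- Level $q+1$ uses $\Lambda^{q+1}P$ rounds. In each, $P\le k$ machines execute one run of length at most $n_{q+1}$ apiece. This takes time at most $2\Lambda^{q+1}(\tau/P+\Lambda^2P)$, and at most $P$ times as much work.

The rounds add up to at most $3\Lambda^{q+1}P$. The time of levels $0,\dots,q$ is at most their work divided by $k$, plus their number of rounds. Summing the geometric series and using $P^2/k\le P$ gives (6). ■

## D Proof of Theorem 8: The Lower Bound

We construct the functions $f_t=\eta c^t$ directly. Put $\beta=\eta H$ and $w_0=0$.

### D.1 Reading the Data

In $\mathbf R^T$, let $f_t(w)$ be the $t$th coordinate of $w$ times an independent random sign. Then $w_T\in\{\pm1\}^T$ and $\Delta=\sqrt T$. If $kS\le T/2$, at least $T/2$ signs are never seen. Given the output, each of them independently contributes at least $1$ to the squared error with probability at least $1/2$. The squared error is then at least $T/4>\Delta^2/9$ with probability at least $1/2$. Hence $S>T/(2k)$, and in particular $S\ge1$.

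### D.2 A Chain with Rare Links

Fix an integer $1\le n\le\sqrt\tau/32$, and put

$$N=2n,\qquad\gamma=\beta/8,\qquad\pi=1024n^2/\tau\le1.$$

Work in $\mathbf R^{N\times d}$. Choose independent uniform positions $i_1,\dots,i_N\in\{1,\dots,d\}$. Write $a_j(w)=w_{j,i_j}$, $a_0=1$ and $\sigma(w)=\sqrt{1+\|w\|^2}$. Let $\chi_{tj}$ be independent $\mathrm{Bernoulli}(\pi)$ variables. For $0<\theta\le1/(100N)$, define

$$m_j(w)=\big(a_{j-1}-a_j-2\theta\sigma\big)_+,\qquad f_t(w)=\frac\gamma2\sum_{j=1}^N\chi_{tj}\,m_j(w)^2+2\gamma N\theta\|w\|^2.\tag{15}$$

We call the $j$th summand *link* $j$. Given the positions, the losses are independent and identically distributed.

*The losses are admissible.* On a line with unit direction $e$, the function $m_j^2/2$ is continuously differentiable and piecewise twice differentiable. Where $m_j>0$, its second derivative is

$$\langle\nabla(a_{j-1}-a_j)-2\theta\nabla\sigma,e\rangle^2-2\theta m_j\,e^\top\nabla^2\sigma\,e.$$

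We have $m_j\le2\sigma$, $\|\nabla\sigma\|\le1$ and $0\preceq\nabla^2\sigma\preceq I/\sigma$. So the second term lies in $[-4\theta,0]$, and the regularizer in (15) makes $f_t$ convex. The first terms sum over $j$ to at most $(2+2\theta\sqrt N)^2$. Thus $\nabla f_t$ is Lipschitz with constant at most $5\gamma\le\beta$.

*SGD reaches the end of the chain.* The iterates are supported on the $N$ hidden coordinates. First let $\theta=0$. If link $j$ is present, it adds $\gamma(a_{j-1}-a_j)_+$ to $a_j$, and for $j\ge2$ it removes the same amount from $a_{j-1}$. A nonnegative gap $a_{j-1}-a_j$ keeps at least a fraction $1-2\gamma$ of its value in one step. By induction, $1\ge a_1\ge\dots\ge a_N\ge0$ at all times, and $a_N$ never decreases.

The sum $V=\sum_jja_j$ lies in $[0,N^2]$. Step $t$ increases it by $\gamma\sum_j\chi_{tj}(a_{j-1}-a_j)$, whose conditional mean is $\gamma\pi(1-a_N)$. Therefore

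$$\mathbf E[1-a_N(w_T)]\le\frac{N^2}{\gamma\pi T}=\frac1{32}.$$

By Markov's inequality, all $a_j(w_T)\ge3/4$ with probability at least $7/8$.

There are finitely many patterns $\chi$. For each of them, the hidden coordinates of the iterates are continuous in $\theta$ and do not depend on $d$ or on the positions. Fix $\theta>0$ so small that every iterate is within $0.01$ of its value at $\theta=0$. Then

$$\Delta\le1.01\sqrt N,\qquad\Pr\big[a_j(w_T)\ge0.74\text{ for all }j\big]\ge7/8.\tag{16}$$

### D.3 Progress of a Parallel Algorithm

Call a coordinate of $w$ *heavy* if its absolute value exceeds $\theta\sigma(w)$. Every vector has fewer than $\theta^{-2}$ heavy coordinates.

Run the algorithm against the following modified oracle. Each machine has a counter $J$, initially $0$. On a query $(t,w)$, the counter rises by one if $J<N$ and $\chi_{t,J+1}=1$. The oracle then returns the gradient of (15) with all links beyond the counter deleted. At the end of each round, all counters are raised to their maximum.

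Call a query *lucky* if one of its coordinates $(j,i_j)$ with $j>J$ is heavy, where $J$ is the counter before the query. Apply the same definition to the output, using the final counter $J^*$. If a query is not lucky, then $m_j=0$ for all $j\ge J+2$, and the modified answer is the true gradient. So the real and modified executions agree unless some query in the modified execution is lucky.

A machine with counter $J$ has seen only answers computed from $\chi$ and $i_1,\dots,i_J$. Changing the later positions affects neither its counter nor its query. Those positions are therefore conditionally uniform, and the query is lucky with probability at most $1/(\theta^2d)$. The same holds for the output. Choose $d\ge8(kS+1)/\theta^2$. Then the probability that anything is lucky is at most $1/8$.

Suppose that nothing is lucky, that the event in (16) holds, and that $J^*\le n$. An output $\hat w$ within $\Delta/3$ of $w_T$ would have $\sigma(\hat w)\le3\sqrt N$. Its last $n$ hidden coordinates would then be at most $3\theta\sqrt N\le0.03$. This gives $\|\hat w-w_T\|\ge0.71\sqrt n>\Delta/3$, a contradiction. Success with probability $3/4$ therefore requires

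$$\Pr[J^*\ge n+1]\ge1/2.\tag{17}$$

To bound $J^*$, fix the positions and the algorithm's randomness. Consider one query, and condition on the entries of $\chi$ inspected in earlier rounds or earlier in this round by the same machine. The entry $\chi_{t,J+1}$ is either uninspected or known to be zero. So the counter rises with conditional probability at most $\pi$.

In a round of length $K$, the gain $Y$ of one machine thus satisfies $\mathbf E\,2^Y\le e^{\pi K}$, given the earlier rounds. The largest gain over the machines satisfies the same bound multiplied by $k$. Multiplying over the rounds gives $\mathbf E\,2^{J^*}\le k^Re^{\pi S}$. Also $J^*\le S$. With (17), we obtain

$$S\ge n+1\qquad\text{and}\qquad k^Re^{\pi S}\ge2^n.\tag{18}$$

Taking $n=\lfloor\sqrt\tau/32\rfloor$ in (18) gives $S\ge\sqrt\tau/32$. If this $n$ is zero, the bound follows from $S\ge1$.

Next take $n=2R\lceil\log_2(2k)\rceil$. If $n\le\sqrt\tau/32$, then (18) gives $\pi S\ge n/3$, that is, $S\ge\tau/(3072n)$. Otherwise the same inequality follows from $S\ge\sqrt\tau/32$. Averaging the three lower bounds proves (7). ■

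## E Proof of Theorem 11: Independent Contractive Steps

By induction, the vectors $w_t$, $y_t$ and $z_t$ in every pass depend only on $F_0,\dots,F_{t-1}$ and on the coins of steps before $t$. They are therefore independent of $F_t$, and (9) applies to them. In a given pass, put

$$V_t=\mathbf E\|F_t(y_t)-F_t(w_t)\|^2,\qquad V_t'=\mathbf E\|F_t(z_t)-F_t(w_t)\|^2.$$

Identity (10) holds with $F_t$ in place of $\nabla f$ and $x=z$. In expectation, its inner product term is at most $-2V_t'/\beta$, and its last term is at most $(V_t+V_t')/(3\beta)$. Since $\beta\le1$,

$$\mathbf E\|z_{t+1}-w_{t+1}\|^2+\frac{2}{3\beta}V_t'\le\mathbf E\|z_t-w_t\|^2+\frac1{3\beta}V_t.$$

Sum over $t$ and use $z_0=w_0$. The new anchors are the $z_t$, so $\sum_tV_t$ at least halves in every pass. Moreover, every point of the sweep has mean squared error at most $\sum_tV_t/(3\beta)$.

Before the first pass, (9) and the Cauchy–Schwarz inequality give $V_t\le\beta^2\,\mathbf E\Delta^2$. The mean squared error in pass $s$ is therefore at most $2^{1-s}\beta T\,\mathbf E\Delta^2/3\le2^{-s}\beta T\,\mathbf E\Delta^2$. ■

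## F Putting the Bounds Together

**Proof of Theorem 9** For large $T$ we have $T^{-a}\le1/3$. The lower bound then follows from Theorem 8 and $k\le T$.

For the upper bound, use Theorem 7 with $\epsilon=T^{-a}/10$, and stop if the schedule is exceeded. This happens with probability at most $1/10$. By Markov's inequality, the unstopped algorithm has error above $T^{-a}\Delta$ with probability at most $1/100$. It remains to choose $q$ and $r$.

For an integer $Q$ specified below, let $\Lambda_Q$ be the value of $\Lambda$ at $q=Q$, and put

$$\Gamma_0=3\Lambda_Q^{Q+3},\qquad P^*=\min\{R/\Gamma_0,\ k,\ \sqrt\tau\}.$$

We will choose $q\le Q$ and $P=r^q$ so that, for some factor $b$,

$$P^*/b\le P\le\max\{1,P^*\}.\tag{19}$$

Then $P\le k$. If $q\ge1$, the number of rounds is at most $\Gamma_0P^*\le R$. If $q=0$, it is $O(\log T)$, which is at most $R$ when $C$ is large enough. Since $\tau\le T$, (19) also gives

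$$\frac\tau P+P\le2b\,\Gamma_0\Big(\frac Tk+\frac\tau R+\sqrt\tau\Big),\qquad P^2\le T.\tag{20}$$

*General case.* Take $Q=\lceil\sqrt{\log_2T}\rceil$ and $r=\lceil2^{\sqrt{\log_2T}}\rceil$. Let $P$ be the largest power of $r$ that is at most $\max\{1,P^*\}$. Then $q\le Q$, and (19) holds with $b=r$. By (6) and (20), the claims on time and work hold with

$$\Gamma=O(r\Gamma_0^2)=\exp O(\sqrt{\log T}\log\log T).$$

*The case $\tau\le T^{1-\delta}$.* Take $Q=\lceil1/\delta\rceil$. If $P^*<2^Q$, let $q=0$ and $r=2$. Otherwise let $q=Q$ and $r=\lfloor(P^*)^{1/Q}\rfloor\le T^\delta$. In both cases $r\tau\le2T$, and (19) holds with $b=2^Q$. By (6) and (20), the claims hold with $\Gamma=O(2^Q\Gamma_0^2)=(\log T)^{O(1/\delta)}$. ■
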